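\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal L}

\title{A brief spectral study of the volte-face process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Miclo and Monmarch\'e on the exact $L^2$ distance to equilibrium of the telegraph process on the circle. One matrix factorisation gives the norm on every Fourier mode, and comparing the modes then only requires the shape of the function $\sin x/x$.
\end{abstract}

\tableofcontents

\section{Introduction: a particle that turns back}

A sampling algorithm can be much faster than a reversible one if it remembers its direction of motion \cite{DHN}. The gain need not be immediate, and to see when it begins one needs the distance to equilibrium at finite times.

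For a Markov semigroup $(P_t)_{t\ge0}$ with invariant probability $\mu$, a natural distance is the operator norm $\|P_t-\mu\|$ on $L^2(\mu)$, where $\mu$ also denotes the projection onto the constants. For a reversible process this norm is exactly exponential in $t$. Otherwise the spectrum does not determine it, and explicit examples are few. Gadat and Miclo \cite{GM} worked out two kinetic diffusions, and Miclo and Monmarch\'e \cite{MM} worked out the following model.

A particle on $\mathbb T=\mathbb R/2\pi\mathbb Z$ has position $x$ and velocity $y\in\{-1,1\}$, and the velocity is reversed at rate $a>0$. This is the \emph{volte-face} process, also called the telegraph process or Goldstein--Taylor model. Its generator is
\[
\cL f(x,y)=y\,\partial_xf(x,y)+a\bigl(f(x,-y)-f(x,y)\bigr),
\]
and $\mu$ is uniform on $\mathbb T\times\{-1,1\}$. We use complex-valued functions and put
\[
\lambda=\inf\{-\Re\theta:\ \theta\text{ is an eigenvalue of }\cL\text{ on }\mathbf 1^\perp\}.
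\]
The norm will be expressed through the functions
\[
h(u)=u+\sqrt{1+u^2},\qquad
s_n(t)=\frac{\sin\bigl(t\sqrt{n^2-a^2}\bigr)}{\sqrt{n^2-a^2}},\qquad
S(t)=\sup_{n\ge1}|s_n(t)|.
\]
As usual, $s_n(t)$ means $t$ if $|n|=a$, and $\sinh(t\sqrt{a^2-n^2})/\sqrt{a^2-n^2}$ if $|n|<a$.

Here is Theorem 1 of \cite{MM}. We have added formula \eqref{main}, from which the rest is read off, and corrected the asymptotic expansions as explained in the remark below.

\noindent\rule{\linewidth}{.5pt}

\begin{thm}\label{thm}
We have $\lambda=a-\sqrt{a^2-1}$ if $a\ge1$, and $\lambda=a$ if $a\le1$. For all $a>0$ and $t>0$,
\begin{equation}\label{main}
\|P_t-\mu\|=e^{-at}\,h\bigl(aS(t)\bigr),
\end{equation}
and as $t\to0$,
\begin{equation}\label{short}
\|P_t-\mu\|=1-\frac{at^3}{6}+O(t^5).
\end{equation}
\begin{itemize}
\item If $a>1$, put $\omega=\sqrt{a^2-1}$ and $\gamma=e^{-2\omega t}$. Then $S(t)=\sinh(\omega t)/\omega$ and
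\begin{equation}\label{over}
\|P_t-\mu\|=e^{-\lambda t}\sqrt{1+\frac{2}{\omega^2\frac{1+\gamma}{1-\gamma}+a\sqrt{1+\omega^2\bigl(\frac{1+\gamma}{1-\gamma}\bigr)^2}-1}}\,,
\end{equation}
which is equivalent to $\frac{a}{\sqrt{a^2-1}}\,e^{-\lambda t}$ as $t\to\infty$.

\item If $a=1$, then $S(t)=t$ and
\begin{equation}\label{crit}
\|P_t-\mu\|=e^{-t}\sqrt{1+\frac{2}{\sqrt{1+t^{-2}}-1}}\,,
\end{equation}
which is equivalent to $2te^{-t}$ as $t\to\infty$.

\item If $a<1$, then $\|P_t-\mu\|=e^{-at}\sqrt{g(t)}$, where
\[
\limsup_{t\to\infty}g(t)=\frac{1+a}{1-a},\qquad \liminf_{t\to\infty}g(t)=1.
\]
Put $\nu=2\sqrt{1-a^2}$. For $0<t\le\pi/\nu$ we have $S(t)=\frac2\nu\sin\frac{\nu t}2$ and
\begin{equation}\label{under}
g(t)=1+\frac{2}{\sqrt{\frac{\nu^2}{2a^2(1-\cos\nu t)}+1}-1}\,.
\end{equation}
\end{itemize}
\end{thm}

\noindent\rule{\linewidth}{.5pt}

\begin{rmk}
The exact formulas \eqref{over}--\eqref{under} are those of \cite{MM}. In place of \eqref{short}, the arXiv text has $1-t^3/3$ for $a\ge1$ and $1-at^3/3$ for $a<1$. For $a>1$ it gives the equivalent $\frac{a^2}{a^2-1}e^{\lambda t}$. These are slips, since they contradict the exact formulas. For instance, \eqref{crit} equals $\exp(\arsinh t-t)=1-t^3/6+O(t^5)$.
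\end{rmk}

The proof in \cite{MM} splits $L^2(\mu)$ into Fourier planes. On the $n$th plane it maximises a Rayleigh quotient in a non-orthogonal basis of eigenvectors or generalised eigenvectors. This is done separately for $n<a$, $n=a$ and $n>a$, with two auxiliary optimisation lemmas. Three more lemmas, one of which relies on Maple, compare the resulting expressions, and the lower limit of $g$ comes from Minkowski's theorem on lattices.

We know of no other proof of the whole statement. Lyapunov functionals give exponential decay \cite[\S1.4]{DMS}, and also the optimal rate and multiplicative constant: see Achleitner, Arnold and Signorello \cite{AAS} for $a=1/2$, and Dell'Oro, Liverani and Pata \cite[Theorem 4.2 and Proposition 4.5]{DLP} for the related damped wave equations. These estimates do not give the norm as a function of time.

From \cite{MM} we keep the Fourier planes, and the idea of finding the lower limit by making finitely many modes return together. The simplification is to use no eigenvectors in computing the norm. Up to unitary factors, $e^{at}P_t$ acts on each plane as a real symmetric matrix of determinant one, whose norm is an increasing function of $|s_n(t)|$. That function is the same for all $n$. So there is no quotient to maximise, and only the $s_n(t)$ have to be compared.

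The tools are classical. The formula for a $2\times2$ exponential is in \cite{BS}, and in \cite[Lemma 2.9]{Lakos} in the form used here. The factorisation \eqref{cartan} is the Cartan decomposition of $SU(1,1)$. A direct singular value computation for one matrix with a double eigenvalue, analogous to our case $n=a$, appears in \cite[Example 5.3]{AEMN}. The compactness argument in Lemma \ref{return} is the usual one for almost periodic functions. The proof below uses no result from the references.

Section \ref{calc} proves Theorem \ref{thm}, with the norm written in the form \eqref{main}. The appendix contains the algebra that rewrites this form as \eqref{over}--\eqref{under}.

\section{The norm in closed form}\label{calc}

By Fourier series, $L^2(\mu)$ is the orthogonal sum of the planes
\[
V_n=\{(x,y)\mapsto e^{inx}v(y)\},\qquad n\in\mathbb Z.
\]
In the coordinates $(v(1),v(-1))$, the norm of $V_n$ is a multiple of the Euclidean norm of $\mathbb C^2$. The generator preserves $V_n$ and acts on it as $-aI+B_n$, where
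\[
B_n=\begin{pmatrix}in&a\\a&-in\end{pmatrix},\qquad \tr B_n=0,\qquad B_n^2=(a^2-n^2)I.
\]
Hence $P_t$ acts on $V_n$ as $e^{-at}e^{tB_n}$.

The projection $\mu$ vanishes on $V_n$ for $n\ne0$. The plane $V_0$ has the orthogonal basis $\mathbf 1,y$, with $\cL\mathbf 1=0$ and $\cL y=-2ay$. Therefore
\begin{equation}\label{blocks}
\|P_t-\mu\|=\max\Bigl(e^{-2at},\ e^{-at}\sup_{n\ne0}\|e^{tB_n}\|\Bigr).
\end{equation}
The eigenvalues of $\cL$ on $\mathbf 1^\perp$ are those of its blocks, namely $-2a$ and $-a\pm\sqrt{a^2-n^2}$ for $n\ge1$. The largest real part is attained at $n=1$, which gives the value of $\lambda$.

\subsection*{The norm on one plane}

\begin{lem}\label{plane}
For all $n\in\mathbb Z$ and $t>0$, we have $\|e^{tB_n}\|=h(a|s_n(t)|)$.
\end{lem}

\begin{proof}
Since $B_n^2=(a^2-n^2)I$, separating the even and odd terms of the exponential series gives $e^{tB_n}=cI+sB_n$, with $c$ real and $s=s_n(t)$. Write $c+ins=\rho e^{i\theta}$ with $\rho\ge0$, and let $U=\diag(e^{i\theta/2},e^{-i\theta/2})$. Then
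\begin{equation}\label{cartan}
e^{tB_n}=\begin{pmatrix}\rho e^{i\theta}&as\\as&\rho e^{-i\theta}\end{pmatrix}
=U\begin{pmatrix}\rho&as\\as&\rho\end{pmatrix}U.
\end{equation}
The matrix $U$ is unitary, and the middle factor is real symmetric with eigenvalues $\rho\pm as$. So the norm is $\rho+a|s|$. Finally, $\rho^2-a^2s^2=\det e^{tB_n}=e^{t\tr B_n}=1$.
\end{proof}

The function $h$ is continuous and increasing, $h(0)=1$, and $s_{-n}=s_n$. Thus the second term in \eqref{blocks} equals $e^{-at}h(aS(t))$, which is at least $e^{-at}$. This proves \eqref{main}.

\subsection*{Comparing the $s_n(t)$}

\begin{lem}\label{first}
If $(1-a^2)t^2\le\pi^2/4$, then $S(t)=s_1(t)$.
\end{lem}

\begin{proof}
We have $s_n(t)=t\,\Phi\bigl((n^2-a^2)t^2\bigr)$, where
\[
\Phi(u)=\sum_{k\ge0}\frac{(-u)^k}{(2k+1)!},\qquad\text{so that}\quad\Phi(x^2)=\frac{\sin x}{x}.
\]
The function $\Phi$ decreases on $(-\infty,0]$ by its series, and on $[0,\pi^2/4]$ by concavity of the sine. At $\pi^2/4$ it equals $2/\pi$, and from there on $|\Phi(u)|\le u^{-1/2}\le2/\pi$. Hence $|\Phi(u)|\le\Phi(u_1)$ whenever $u_1\le\pi^2/4$ and $u\ge u_1$. Take $u_1=(1-a^2)t^2$ and $u=(n^2-a^2)t^2$.
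\end{proof}

The hypothesis holds for all $t$ if $a\ge1$, and for $t\le\pi/\nu$ if $a<1$. This gives the three values of $S(t)$ in the theorem. The two equivalents as $t\to\infty$ follow from $h(u)\sim2u$. For small $t$, whatever the value of $a$, we have $S(t)=s_1(t)=t+(a^2-1)t^3/6+O(t^5)$. Since $\log h(u)=\arsinh u=u-u^3/6+O(u^5)$,
\[
\log\|P_t-\mu\|=\frac{a(a^2-1)t^3}{6}-\frac{a^3t^3}{6}+O(t^5)=-\frac{at^3}{6}+O(t^5),
\]
which gives \eqref{short}. It remains to consider large times when $a<1$.

\begin{lem}\label{return}
If $a<1$, then $\displaystyle\limsup_{t\to\infty}S(t)=\frac1{\sqrt{1-a^2}}$ and $\displaystyle\liminf_{t\to\infty}S(t)=0$.
\end{lem}

\begin{proof}
Put $\beta_n=\sqrt{n^2-a^2}$, so that $|s_n|\le1/\beta_n$. Then $S(t)\le1/\beta_1$, with equality whenever $|\sin\beta_1t|=1$. This gives the upper limit.

Fix $\varepsilon>0$, and choose $N$ such that $1/\beta_n\le\varepsilon$ for $n>N$. The bounded sequence $z_k=(e^{ik\beta_n}/\beta_n)_{1\le n\le N}$, $k\in\mathbb N$, has a convergent subsequence in $\mathbb C^N$. So there are $k<l$, with $t=l-k$ as large as we wish, such that $\|z_l-z_k\|_\infty\le\varepsilon$. For $n\le N$,
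\[
|s_n(t)|\le\frac{|e^{it\beta_n}-1|}{\beta_n}=\frac{|e^{il\beta_n}-e^{ik\beta_n}|}{\beta_n}\le\varepsilon.
\]
Hence $S(t)\le\varepsilon$ at arbitrarily large times.
\end{proof}

By \eqref{main}, $g=h(aS)^2$. Its upper and lower limits are therefore
\[
h\Bigl(\frac a{\sqrt{1-a^2}}\Bigr)^2=\frac{1+a}{1-a}\qquad\text{and}\qquad h(0)^2=1.
\]
With the rewriting below, this completes the proof of Theorem \ref{thm}.

\section{Appendix}

We check that \eqref{main}, with the values of $S(t)$ found above, takes the forms \eqref{over}--\eqref{under}. Since $1/h(u)=\sqrt{1+u^2}-u$, for $u>0$ we have
\begin{equation}\label{square}
h(u)^2=\frac{\sqrt{1+u^2}+u}{\sqrt{1+u^2}-u}=1+\frac{2}{\sqrt{1+u^{-2}}-1}.
\end{equation}
Take $u=aS(t)$. If $a=1$, then $u=t$ and we get \eqref{crit}. If $a<1$ and $0<t\le\pi/\nu$, then $u^2=2a^2(1-\cos\nu t)/\nu^2$ and we get \eqref{under}.

If $a>1$, then $u=a\sinh(\omega t)/\omega$. Put
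\[
\kappa=\frac{1+\gamma}{1-\gamma}=\coth\omega t>1,\qquad r=\sqrt{1+\omega^2\kappa^2}>a,\qquad q=\omega^2\kappa+ar.
\]
We have $a^2(1+u^{-2})=a^2+\omega^2(\kappa^2-1)=r^2$, so \eqref{square} reads $h(u)^2=(r+a)/(r-a)$. Also, for either sign,
\[
(q\pm1)(\kappa\pm1)=r^2+ar\kappa\pm(a^2\kappa+ar)=(r\pm a)(r+a\kappa).
\]
Dividing one of these two identities by the other gives
\[
1+\frac2{q-1}=\frac{q+1}{q-1}=\frac{\kappa-1}{\kappa+1}\cdot\frac{r+a}{r-a}=\gamma\,h(u)^2=e^{2\lambda t}\|P_t-\mu\|^2,
\]
which is \eqref{over}.

\end{document}
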